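# Hardness of improving the spectral synchronization bound for networks of bistable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical two-species bistable compartments, with one species diffusing over an undirected graph. Villani and Scardovi gave a gain $k^\lambda$, inversely proportional to the algebraic connectivity, above which every solution synchronizes. We ask whether the least gain $k^s$ above which almost every solution synchronizes can be estimated better. Fix a compartment that is either piecewise affine, as in their model, or smooth and sigmoidal. On a connected weighted graph with $N$ nodes, $k^s/k^\lambda$ lies between a constant times $N^{-2}$ and $1$. For a piecewise affine compartment with wells of unequal depth, we prove that it is NP-hard to distinguish $k^s/k^\lambda\ge1-\varepsilon$ from $k^s/k^\lambda\le N^{-2+\varepsilon}$. Both ends of this gap are optimal. For smooth compartments the result holds with a positive constant in place of $1-\varepsilon$. For wells of equal depth we obtain the exponent $1/2$ in place of $2$. On unweighted regular graphs the results hold with the exponents divided by six.

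## I. Introduction

A positive feedback loop allows a cell to remain in either of two states, as in the genetic toggle switch [1]. When such cells exchange a signalling molecule, the population may agree on one state or split into stable clusters. Weak coupling preserves the clusters [2], and strong coupling removes them. The basic quantitative problem is to find how much coupling a given network needs.

For scalar bistable units, bounds in terms of degrees and Laplacian eigenvalues are given in [3], and pinned fronts on networks are studied in [4]. For two-species loops, Villani and Scardovi [5] prove that all solutions synchronize above an explicit gain $k^\lambda$ determined by the algebraic connectivity. For all-to-all piecewise affine networks they also compute the gain $k^s$ at which the last saturated cluster disappears. They observe that $k^s$ can be far below $k^\lambda$ and suggest that it marks the onset of almost global synchronization. They offer the gap as a reason why synchronization conditions look conservative in simulations. This invites a search for a computable estimate of $k^s$ on general graphs.

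We show that, in the worst case, this search fails. Throughout, the compartment is fixed, piecewise affine or smooth and sigmoidal, and only the graph varies. Our first result is elementary: on every connected weighted graph, $k^\lambda$ overestimates the threshold of almost global synchronization by a factor $O(N^2)$ at most.

Our second and main result matches this bound. For a piecewise affine compartment with unequal wells, it is NP-hard to decide whether $k^\lambda$ is almost exact on a weighted graph or too large by a factor $N^{2-\varepsilon}$. The approximation factor $N^{2-\varepsilon}$ is also NP-hard for smooth sigmoidal compartments with unequal wells, including Hill loops and toggle switches. Smaller polynomial factors are obtained for equal wells and for unweighted regular graphs.

Our last result needs no complexity assumption. The same loss is incurred by every bound on weighted graphs that is monotone in the weights and scales inversely with them.

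The closest hardness results that we know concern other models. Taylor [6] proved that detecting a non-synchronized stable equilibrium of a weighted Kuramoto network is NP-hard. Zhang, Fata and Sundaram [7] proved coNP-completeness of the robustness property that governs threshold contagion. We are not aware of an earlier hardness result for diffusively coupled bistable systems, or of one that reaches a spectral synchronization bound.

Section II describes the model. Section III proves the two-sided bound, and Section IV proves the hardness theorem. Section V gives consequences and examples. The Appendix contains three supporting lemmas.

## II. Networks of Bistable Compartments

### A. The compartments

As in [5], each compartment obeys
$$\dot x_1=-\gamma_1x_1+V_1g_2(x_2),\qquad \dot x_2=-\gamma_2x_2+V_2g_1(x_1),$$
with positive parameters, on a forward invariant box $\mathcal B=[0,\bar x_1]\times[0,\bar x_2]$. Its equilibria correspond to the zeros of
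$$f(s)=V_1g_2\big(V_2g_1(s)/\gamma_2\big)-\gamma_1s .$$
Put $V=V_1V_2/(\gamma_1\gamma_2)$.

**Assumption 1.** The functions $g_1,g_2$ are nonnegative, Lipschitz and monotone in the same direction, and one of them is bounded. Moreover, one of the following holds.

- **(P)** $g_2(s)=s$ and $g_1(s)=\min\{1,\max\{0,(s-\theta)/\delta\}\}$, where $\theta,\delta>0$ and $\theta+\delta<V$. Here $\mathcal B=[0,V]\times[0,V_2/\gamma_2]$.
- **(S)** $g_1,g_2$ are $C^1$. On $[0,\bar x_1]$, the function $f$ has three zeros, and $f'$ is first strictly increasing and then strictly decreasing.

Case (P) is the bistable model of [5, Section V]. In both cases $f$ has exactly three zeros $s_-<s_*<s_+$ in $[0,\bar x_1]$, and $f'(s_\pm)<0<f'(s_*)$. At a corner, $f'$ denotes the smaller one-sided derivative. Thus $f'$ is lower semicontinuous and of bounded variation.

The compartment is *balanced* if $\int_{s_-}^{s_+}f=0$, that is, if its two wells have equal depth. Otherwise it is *unbalanced*. In case (P), it is balanced exactly when $2\theta+\delta=V$.

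### B. The interconnection and its thresholds

Let $L$ be the Laplacian of a connected graph on $N\ge2$ nodes with weights $A_{ij}=A_{ji}\ge0$, and let $\lambda_2$ be its second smallest eigenvalue. With scalar functions acting componentwise, the network with gain $k>0$ is
$$\dot X_1=-(\gamma_1I+kL)X_1+V_1g_2(X_2),\qquad \dot X_2=-\gamma_2X_2+V_2g_1(X_1),\tag{1}$$
on $\mathcal B^N$. We identify an equilibrium with its first component $u$, which solves
$$kLu=f(u).\tag{2}$$
A non-constant solution of (2) is a *cluster*. A solution of (1) *synchronizes* if the differences between compartments tend to zero.

We use two results of [5], valid under Assumption 1. Every $\omega$-limit set of (1) consists of equilibria [5, Theorem III.1]. There are no clusters when
$$k>k^\lambda:=\frac{\Lambda}{\lambda_2},\qquad \Lambda:=\frac{V_1V_2\operatorname{Lip}(g_1)\operatorname{Lip}(g_2)}{\gamma_2}-\gamma_1$$
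[5, Theorem IV.1]. Hence all solutions synchronize for $k>k^\lambda$.

**Definition II.1.** The network is *almost globally synchronizing* if the solution from Lebesgue almost every point of $\mathcal B^N$ synchronizes. The threshold $k^s$ is the supremum of the gains at which this fails.

**Definition II.2.** An equilibrium $u$ is *strictly unstable* if $kL-\operatorname{diag}f'(u)$ has a negative eigenvalue.

Every equilibrium other than $s_\pm\mathbf 1$ satisfies
$$\min u\le s_*\le\max u.\tag{3}$$
Indeed, if $\max u<s_*$ and $u\ne s_-\mathbf 1$, then $0\le ku^TLu=\sum_i(u_i-s_-)f(u_i)<0$. The other side is symmetric.

## III. Synchronization Analysis

We first bound the conservatism of $k^\lambda$.

**Theorem III.1.** Under Assumption 1 there is a constant $C$, depending only on the compartment, such that on every connected weighted graph
$$\frac{k^\lambda}{CN^2}\le k^s\le k^\lambda .$$

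*Proof.* The upper bound was recalled above. For the lower bound we use the relation between $\lambda_2$ and the minimum cut weight $c_{\min}$, which goes back to Fiedler [8]. Sort a unit eigenvector for $\lambda_2$ as $z_1\le\dots\le z_N$. Then
$$\lambda_2\ge c_{\min}\sum_i(z_{i+1}-z_i)^2\ge c_{\min}\frac{(z_N-z_1)^2}{N}\ge\frac{c_{\min}}{N^2}.$$
Fix $a\in(s_-,s_*)$ and $b\in(s_*,s_+)$. Take $[\underline u_i,\overline u_i]=[b,\bar x_1]$ on one side of a minimum cut and $[0,a]$ on the other. The hypotheses of Lemma A.2 hold when $k\bar x_1c_{\min}<\min\{f(b),-f(a)\}$, so the network is not almost globally synchronizing at these gains. ∎

**Remark.** In case (P), $s_*\mathbf 1+\varepsilon z$ is a cluster at $k=k^\lambda$ for small $\varepsilon\neq0$. The threshold for synchronization of *all* solutions is therefore exactly $k^\lambda$ on every graph. The difficulty established below appears only when a null set of solutions is ignored.

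## IV. Complexity Analysis

An instance of INDEPENDENT SET is a graph $H$ on $\{1,\dots,n\}$ with an integer $1\le\alpha\le n$. It is *positive* if $H$ has an independent set of size $\alpha$, and *negative* otherwise. Deciding this is NP-complete [9]. Put $c_0=2$ for an unbalanced compartment and $c_0=1/2$ for a balanced one.

**Theorem IV.1.** Fix a compartment satisfying Assumption 1 and a number $0<c<c_0$. In case (P), fix any $\rho\in(0,1)$. In case (S), let $\rho>0$ be a sufficiently small constant depending on the compartment. There is a polynomial-time map from instances of INDEPENDENT SET to connected graphs, with $N$ nodes and integer weights at most $N^5$, with the following properties.

1. If the instance is positive, then at some gain $k\ge\rho k^\lambda$ a nonempty open set of initial conditions fails to synchronize. In case (P), there is also an asymptotically stable cluster at that gain.
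2. If the instance is negative, then at every gain $k\ge N^{-c}k^\lambda$ all clusters are unstable and the network is almost globally synchronizing.

In particular, it is NP-hard to distinguish
$$k^s\ge\rho\,k^\lambda\qquad\text{from}\qquad k^s\le N^{-c}k^\lambda .$$
If $c<c_0/6$, the graphs can be taken simple, unweighted and regular.

In case (P), the hardness statement thus also holds if $k^s$ is defined as the supremum of the gains admitting a stable cluster.

The proof has the following plan. We superpose a ring and an all-to-all graph. Fronts between high and low regions slide almost freely on the ring, and the all-to-all coupling makes them unstable. We then perturb the weights slightly to create sites that can pin a front. Whether a site pins depends linearly on the fronts present elsewhere. The dependence is chosen so that a family of fronts can hold itself in place only if the instance is positive.

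We use two classical tools: sub- and supersolutions made from shifted fronts [10], and the derivative of an equilibrium as a test function for instability [11], [12], which was applied to nonlocal equations in [13]. The sign condition in Lemma IV.1 was suggested by the coNP-completeness of recognizing P-matrices [14]. We prove the quantitative form that we need directly.

### A. Encoding the instance in a matrix

Let $\mathcal J=\{0,1,\dots,n,1',\dots,n'\}$ and $\beta=1+1/(8n)$. Define a matrix $B$ on $\mathbb R^{\mathcal J}$ by
$$(By)_i=\beta y_0-y_i,\qquad (By)_{i'}=\beta\Big(y_i-\sum_{l\sim i}y_l\Big)-y_{i'},\qquad (By)_0=\beta\sum_{i=1}^ny_{i'}-\alpha y_0,$$
where $1\le i\le n$ and $\sim$ is adjacency in $H$. Its absolute row and column sums are at most $3n$.

**Lemma IV.1.**

(a) Let $S$ be an independent set of size $\alpha$, and let $z$ be the indicator of $\{0\}\cup S\cup S'$. Then $(Bz)_j\ge1/(8n)$ whenever $z_j=1$.

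(b) Let the instance be negative and $\tau\ge0$. If $y_j(By)_j>0$ for every $j$ with $|y_j|>\tau$, then $\|y\|_1\le14n^4\tau$.

*Proof.* Part (a) follows by substitution. For (b), assume $y_0\ge0$, replacing $y$ by $-y$ if necessary. By hypothesis, each $y_i$ is within $\tau$ of some $p_i\in[0,\beta y_0]$. Also, either $|y_{i'}|\le\tau$ or $y_{i'}$ lies between $0$ and $\beta(y_i-\sum_{l\sim i}y_l)$. Hence
$$y_{i'}\le\beta\Big(p_i-\sum_{l\sim i}p_l\Big)_++\beta n\tau .$$
The indices with $p_i>\sum_{l\sim i}p_l$ form an independent set, so there are at most $\alpha-1$ of them. If $y_0>\tau$, then using $\beta^3\le1+1/(2n)$ we get
$$\alpha y_0<\beta\sum_iy_{i'}\le\beta^3(\alpha-1)y_0+\beta^2n^2\tau\le(\alpha-\tfrac12)y_0+\beta^2n^2\tau .$$
Thus $y_0\le3n^2\tau$ in all cases. It follows that $|y_i|\le5n^2\tau$ and $|y_{i'}|\le6n^3\tau$. Summing gives the claim. ∎

### B. Construction of the graph

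The intended cluster takes values close to two levels $a<b$. Given such levels with $f(a)<0<f(b)$, define
$$\kappa=\frac{f(b)-f(a)}{b-a},\quad q=\frac{-f(a)}{f(b)-f(a)},\quad \mu=a+q(b-a),\quad G(s)=f(s)-\kappa(s-\mu).$$
Then $G(a)=G(b)=0$.

**Definition IV.1.** A pair $0<a<b<\bar x_1$ with $f(a)<0<f(b)$ is *admissible* if $q$ is rational and the following hold.

- $\int_a^bG=0$, and $\int_a^sG<0$ for $a<s<b$.
- $G$ is $C^1$ near $a$ and $b$, with $G'(a)<0$ and $G'(b)<0$.
- $\vartheta:=\kappa\big((1-q)/|G'(a)|+q/|G'(b)|\big)<1$.

By Lemma A.3 we may fix an admissible pair with $\kappa>\rho\Lambda$. Let $q_2$ be the denominator of $q$. Fix an integer $r\ge112$, to be specified in Section IV-E, and set
$$\ell=\frac1{10q_2n},\qquad \eta=n^{-14},\qquad m=\frac{n^r}{\ell}.$$
From now on, constants $C$ and asymptotic symbols depend only on the compartment, the pair and $r$. We may assume $n$ large, since isolated vertices can be added to $H$ while $\alpha$ is increased accordingly.

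The nodes are the $m$ multiples of $1/m$ in the circle $\mathbb R/\mathbb Z$. Write
$$\langle u\rangle=\frac1m\sum_tu(t),\qquad \Pi u=u-\langle u\rangle,\qquad Du(t)=m\big(u(t+1/m)-u(t)\big).$$

Place half-open arcs $I_j$, $j\in\mathcal J$, on the circle, with endpoints at multiples of $\ell$ and gaps of length at least $\ell$. Give $I_0$ length $q-2\alpha\ell\ge\ell$ and every other arc length $\ell$. They fit because $q+(4n+1)\ell<1$. Put $o_e=1$ at a left endpoint $e$ and $o_e=-1$ at a right endpoint.

Let $\varphi$ be the odd function and $\chi$ the even function given for $s\ge0$ by
$$\varphi(s)=\begin{cases}s,&s\le\eta^2,\\ \big(\eta^2-\eta(s-\eta^2)\big)_+,&s\ge\eta^2,\end{cases}\qquad
\chi(s)=\begin{cases}1-32(s-\frac14)_+^2,&s\le\frac38,\\ 32(\frac12-s)_+^2,&s\ge\frac38.\end{cases}$$
Thus $\varphi$ is a short ramp of slope $1$ flanked by returns of slope $-\eta$. The function $\chi$ is $C^1$, equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. On the nodes, define
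$$\phi_j(t)=\sum_{e\in\partial I_j}o_e\varphi(t-e),\qquad \chi_j(t)=\sum_{e\in\partial I_j}o_e\chi\Big(\frac{t-e}{\ell}\Big),\qquad \psi_j=D^T\chi_j .$$
All $\phi_j$ and $\psi_j$ have mean zero. The $\phi_j$ have disjoint supports lying within $2\eta$ of the endpoints, where every $\psi_l$ vanishes. Moreover,
$$|\phi_j|\le\eta^2,\quad \langle|\phi_j|\rangle\le C\eta^3,\quad \sum_j|\chi_j|\le1,\quad \sum_j|\psi_j|\le Cn,\quad \sum_j|D\psi_j|\le Cn^2.\tag{4}$$

Finally, define
$$p(s,t)=n^4\sum_{j,l}B_{jl}\big(\phi_j(s)\psi_l(t)+\psi_l(s)\phi_j(t)\big),\qquad Pu(s)=\frac1m\sum_tp(s,t)u(t),$$
$$L=\eta^6D^TD+\Pi-P.\tag{5}$$
By (4), $|p|\le Cn^6\eta^2\le1/2$, and $P\mathbf 1=0$. Hence $L$ is the Laplacian of the graph with positive weights
$$A_{st}=\eta^6m^2\,\mathbf 1_{\{s-t=\pm1/m\}}+\frac{1+p(s,t)}m,\qquad s\ne t.\tag{6}$$
On vectors of mean zero, $\eta^6D^TD+\Pi$ has least eigenvalue $1+4\eta^6m^2\sin^2(\pi/m)$. Since $\|P\|\le\max|p|$,
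$$\lambda_2=1+o(1),\qquad k^\lambda=(1+o(1))\Lambda.\tag{7}$$

To a vector $u$ associate $y_j=\langle\psi_ju\rangle=\langle\chi_jDu\rangle$. This is the rise of $u$ around the left end of $I_j$ plus its fall around the right end. By (4),
$$Pu=n^4\sum_j(By)_j\phi_j+Ru,\qquad |Ru|\le Cn^6\eta^3\operatorname{osc}u,\qquad |DRu|\le Cn^7\eta^3\operatorname{osc}u,\tag{8}$$
where $Ru=n^4\sum_{j,l}B_{jl}\psi_l\langle\phi_ju\rangle$ and $\operatorname{osc}u=\max u-\min u$.

### C. Positive instances

**Proposition IV.1.** If the instance is positive and $n$ is large, the hypotheses of Lemma A.2 hold for the Laplacian (5) at gain $k=\kappa$.

*Proof.* Take $z$ from Lemma IV.1(a), and let $\Sigma$ be the union of the arcs with $z_j=1$. Its length is $q$. Let $d$ be the signed distance to $\partial\Sigma$, positive inside $\Sigma$. The step pattern $u_\Sigma=a+(b-a)\mathbf 1_\Sigma$ has mean $\mu$, and its associated vector is $y=2(b-a)z$.

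By admissibility, $\kappa U''+G(U)=0$ has an increasing solution on $\mathbb R$ that tends exponentially to $a$ at $-\infty$ and to $b$ at $+\infty$. Its second derivative is Lipschitz. Place a front just outside each endpoint of $\Sigma$:
$$U_0(t)=U\Big(\frac{d(t)+\eta^2/2}{\eta^3}\Big),\qquad F=\{t:|d(t)+\eta^2/2|\le\eta^2/4\}.$$
Outside $F$, $U_0$ is within $Ce^{-1/(C\eta)}$ of $a$ or $b$.

Where $d$ is affine across three consecutive nodes, Taylor's formula gives
$$-\kappa\eta^6D^TDU_0+G(U_0)=O\big(1/(\eta^3m)\big)=O(\eta^5).\tag{9}$$
The corners of $d$ are at distance at least $\ell/2$ from $\partial\Sigma$. Near them both terms in (9) are exponentially small in $1/\eta$, because $m$ is polynomial in $n$. So (9) holds at every node.

Put $\nu_0=n^2\eta^2$. Let $\omega=1/|G'(b)|$ where $d>-\eta^2/2$, and $\omega=1/|G'(a)|$ elsewhere. Choose a $C^2$ function $\nu$ with the following prescribed values:

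- $\nu=\nu_0\max\omega$ on $F$;
- $\nu=n^4\nu_0$ within $2\eta$ of the endpoints of all the arcs, except where $-\eta^2<d<0$;
- $\nu=\nu_0\omega$ at distance at least $3\eta$ from all endpoints.

The intervals between these regions have length at least $\eta^2/4$. Monotone interpolation therefore gives $\nu_0\omega\le\nu\le n^4\nu_0$ and $\eta^6|\nu''|\le Cn^4\eta^2\nu_0=o(\nu_0)$.

Set $\overline u=U_0+\nu$. We have $\langle|U_0-u_\Sigma|\rangle=O(n\eta^2)=o(\nu_0)$. The points within $3\eta$ of an endpoint contribute $O(n^5\eta\nu_0)=o(\nu_0)$ to $\langle\nu\rangle$. Hence
$$\kappa(\langle\overline u\rangle-\mu)=(\vartheta+o(1))\nu_0,$$
and the vector associated with $\overline u$ satisfies $y_j=2(b-a)z_j+O(n\nu_0)$. Thus $|(By)_j|\le Cn$ for all $j$, and $(By)_j\ge1/(Cn)$ when $z_j=1$.

Write $\Phi=n^4\sum_j(By)_j\phi_j$. Since $n^6\eta^3=o(\nu_0)$, equations (5), (8) and (9) give
$$f(\overline u)-\kappa L\overline u=G(U_0+\nu)-G(U_0)+\vartheta\nu_0+\kappa\Phi+o(\nu_0).\tag{10}$$
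We check that this is negative at every node.

On $F$, we have $\Phi=n^4(By)_j\,d$ for an index with $z_j=1$, so $\Phi\le-n\nu_0/C$. All other terms in (10) are $O(\nu_0)$.

Outside $F$, we have $G(U_0+\nu)-G(U_0)=-(1+o(1))\nu/\omega$. Also $\Phi\le o(\nu)$ there. Indeed, $\Phi\le0$ where $-\eta^2<d<0$, and $\Phi=0$ farther than $2\eta$ from the endpoints. At the remaining points $|\Phi|\le Cn^3\nu_0=C\nu/n$. Since $\nu_0\le\nu/\omega$, expression (10) is at most $-(1-\vartheta-o(1))\nu/\omega<0$.

The mirror construction gives $\underline u=U((d-\eta^2/2)/\eta^3)-\tilde\nu$. Here $\tilde\nu$ is built like $\nu$, with the front at $d=\eta^2/2$ and the exceptional set $0<d<\eta^2$, on which $\Phi\ge0$. The same estimates with reversed signs give $f(\underline u)>\kappa L\underline u$.

Finally, $0<\underline u<\overline u<\bar x_1$. Both vectors are close to $b$ at the middle of $I_0$ and close to $a$ at the middle of a gap. ∎

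### D. Negative instances

Put $k_0=\eta^{-4}m^{-1/2}$ and $k_1=\eta^{-7}m^{-2}$, so that $k_1<k_0=o(1)$. For an equilibrium $u$, write
$$Q(w)=k\langle w\,Lw\rangle-\langle f'(u)w^2\rangle .$$
Strict instability means that $Q$ takes a negative value.

**Proposition IV.2.** If the instance is negative, $n$ is large and $k\ge k_0$, every cluster is strictly unstable.

*Proof.* Suppose that $u$ is a cluster with $Q\ge0$. Let $v=Du$ and $T=\langle|v|\rangle>0$. Then $\operatorname{osc}u\le T$ and $\|y\|_1\le T$. Call an endpoint $e\in\partial I_j$ *rising* if $o_e(By)_j>0$, and *falling* if $o_e(By)_j<0$. We show that almost all the increase of $u$ occurs near rising endpoints.

*Step 1: the test function.* Applying $D$ to (2) gives
$$k\big(\eta^6D^TDv+v-DPu\big)=\hat fv,\tag{11}$$
where $\hat f(t)$ is the average of $f'$ between $u(t)$ and $u(t+1/m)$, or $f'(u(t))$ if these coincide.

Let $w=\zeta v_+$, where $0\le\zeta\le1$. For neighbours $s,t$ on the ring,
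$$(w(s)-w(t))^2-(v(s)-v(t))\big((\zeta w)(s)-(\zeta w)(t)\big)\le v_+(s)v_+(t)(\zeta(s)-\zeta(t))^2.$$
This is an equality if $v(s),v(t)>0$, and the left side is nonpositive otherwise. Since $w\ge0$ and $|p|\le1/2$, we also have $\langle w\rangle^2+\langle w\,Pw\rangle\ge\frac12\langle w\rangle^2$. Multiply (11) by $\zeta w$, average, and use $Q(w)\ge0$. This gives
$$\tfrac12\langle w\rangle^2\le\eta^6\big\langle v_+\,v_+(\cdot+\tfrac1m)\,(D\zeta)^2\big\rangle+\langle\zeta w\,DPu\rangle+\frac1k\big\langle|\hat f-f'(u)|\,v_+^2\big\rangle.\tag{12}$$

*Step 2: the cutoff term.* Set $\zeta=0$ within $\eta^2$ of each rising endpoint, and $\zeta=1$ at distance at least $\ell/4$ from all of them. Each transition arc contains at least $m\ell/5$ ring edges. At most $m\ell/20$ nodes have $|v|>20T/\ell$. Hence at least $m\ell/10$ edges of the arc have $|v|\le20T/\ell$ at both ends.

Let $\zeta$ change by equal amounts across these edges and nowhere else. Then $|D\zeta|\le10/\ell$, and the first term in (12) is at most $Cn^4\eta^6T^2$.

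*Step 3: the pinning term.* On the ramp at $e\in\partial I_j$ we have $D\phi_j=o_e$. Off the ramps, $|D\phi_j|\le\eta$. The ramps on which $(By)_jD\phi_j>0$ are removed by $\zeta$. By (8), $DPu\le Cn^5\eta T$ wherever $\zeta>0$. The second term in (12) is therefore at most $Cn^5\eta T^2$.

*Step 4: the lattice term.* Equation (2) gives $\langle f(u)\rangle=0$, so $|f(u)|\le CT$. Using (2) again,
$$|Dv|\le K:=C(1+1/k)\eta^{-6}T .$$
Consider a maximal run $I$ of consecutive nodes with $v>0$, and put $T_I=\frac1m\sum_Iv$. On $I$ we have $v_+(t)^2-v_+(t-1/m)^2\le2Kv(t)/m$. Summing from the start of the run gives $v^2\le2KT_I$ on $I$.

The intervals $[u(t),u(t+1/m)]$, $t\in I$, have disjoint interiors. Hence $\sum_I|\hat f-f'(u)|$ is at most the total variation of $f'$. Summing over the runs, the third term in (12) is at most
$$\frac{CKT}{km}\le\frac{CT^2}{k_0^2\eta^6m}=C\eta^2T^2 .$$

*Step 5: decoding.* Since $\eta=n^{-14}$, these bounds give $\langle w\rangle\le Cn^{-9/2}T$. The same argument applies to $-v$ and the falling endpoints.

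Let $\tilde v$ equal $\max(v,0)$ within $\ell/4$ of a rising endpoint, $\min(v,0)$ within $\ell/4$ of a falling endpoint, and zero elsewhere. We have shown that
$$\langle|v-\tilde v|\rangle\le\tau:=Cn^{-9/2}T .$$
Put $\tilde y_j=\langle\chi_j\tilde v\rangle$. Within $\ell/4$ of $e\in\partial I_j$, we have $\chi_j=o_e$, and all other $\chi_l$ vanish. Hence $\tilde y_j$ is zero or has the strict sign of $(By)_j$, and $\|\tilde y\|_1=\langle|\tilde v|\rangle$. By (4), $\|y-\tilde y\|_1\le\tau$.

Thus $|y_j|>\tau$ implies $y_j(By)_j>0$. Lemma IV.1(b) now yields
$$T\le\|y\|_1+2\tau\le16n^4\tau\le Cn^{-1/2}T,$$
a contradiction for large $n$. ∎

For an unbalanced compartment, the difference in depth between the wells removes the stable clusters at much smaller gains.

**Proposition IV.3.** If the compartment is unbalanced, $n$ is large and $k_1\le k\le k_0$, every cluster is strictly unstable.

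*Proof.* Otherwise there is a sequence of instances with $n\to\infty$, gains in this range, and clusters with $Q\ge0$. Put $h=(k\eta^6m^2)^{-1/2}\le\eta^{1/2}$. By (3), some node $t_0$ has $s_*$ between $u(t_0)$ and $u(t_0+1/m)$. Define $U_n(ih)=u(t_0+i/m)$ for $i\in\mathbb Z$. The period $mh$ tends to infinity, and (2) becomes
$$h^{-2}\big(U_n(x+h)-2U_n(x)+U_n(x-h)\big)+f(U_n(x))=O(k)=o(1).$$
The values and second difference quotients are bounded, so the first difference quotients are bounded too. By the Arzelà–Ascoli theorem, a subsequence of the interpolants converges locally uniformly to a solution of
$$U''+f(U)=0,\qquad U(0)=s_*,$$
with $U$ and $U'$ bounded.

Sample a compactly supported Lipschitz function $w$ on $h\mathbb Z$ and pass to the limit in $mhQ(w)\ge0$. Lower semicontinuity of $f'$ and Fatou's lemma give
$$\mathcal Q(w):=\int_{\mathbb R}\big(w'^2-f'(U)w^2\big)\ge0 .$$

We show that this is impossible. If $U\equiv s_*$, a wide bump has $\mathcal Q<0$. If $U'$ never vanishes, then $U$ connects $s_-$ and $s_+$. Conservation of $\frac12U'^2+\int^Uf$ then forces the compartment to be balanced.

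In the remaining case, $W=U'$ is not identically zero and vanishes at some $x_0$. Its zeros are simple by uniqueness of solutions, and $W''+f'(U)W=0$ almost everywhere. Take a smooth compactly supported $\xi\ge0$ with $\xi(x_0)=1$, and a cutoff $\zeta$ equal to $1$ on its support. For $\varepsilon>0$, integration by parts between the zeros of $W$ gives
$$\mathcal Q(\zeta|W|+\varepsilon\xi)\le\int\zeta'^2W^2-4\varepsilon|W'(x_0)|+\varepsilon^2\mathcal Q(\xi).$$
Choose $\varepsilon$ small, and then $\zeta$ with $\int\zeta'^2$ small. The right side is negative, a contradiction. ∎

### E. Proof of Theorem IV.1

*Weighted graphs.* Here $N=m$. Choose $r$ with $98/r<c_0-c$. Since $k_0\le m^{56/r-1/2}$ and $k_1\le m^{98/r-2}$, estimate (7) shows that Propositions IV.2 and IV.3 cover every $k\ge m^{-c}k^\lambda$. Lemma A.1 gives part 2. Part 1 follows from Proposition IV.1, Lemma A.2, estimate (7) and $\kappa>\rho\Lambda$.

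The entries of $n^4B$, $\phi_j$ and $\psi_j$ are integer multiples of $1/8$, $\eta/m$ and $1/m$, respectively. With $Z=8m^3/\eta$, the numbers $ZA_{st}$ are therefore integers, and by (6) they are at most $M:=m^5$. Multiplying all weights by $Z$ divides all gains by $Z$ and preserves both statements. The construction takes time polynomial in $n$.

*Unweighted graphs.* Choose $r$ with $98/r<c_0-6c$. Replace each node $t$ by a clique $\{t\}\times\{0,\dots,M-1\}$. For $s\ne t$, join $(s,i)$ to $(t,j)$ when $(i+j)\bmod M<ZA_{st}$. This simple graph has $N=m^6$ nodes. It is regular, because $p(t,t)=0$ and $P\mathbf 1=0$.

Its Laplacian $\hat L$ acts as $ZL$ on vectors that are constant on each clique. On the orthogonal complement, the clique edges alone give $\hat L\ge M$. Hence $\lambda_2(\hat L)=Z\lambda_2(L)$.

Consider an equilibrium at gain $k/Z$ with $k\ge k_1$, and split it as $u_\parallel+u_\perp$ along these two subspaces. Then
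$$\frac{kM}{Z}\|u_\perp\|^2\le u_\perp^T\big(f(u_\parallel+u_\perp)-f(u_\parallel)\big)\le\operatorname{Lip}(f)\|u_\perp\|^2 .$$
Since $kM/Z\ge\eta^{-6}/8$, we get $u_\perp=0$. Every equilibrium is thus the lift of an equilibrium of the weighted network at gain $k$. Negative directions of $Q$ lift, as do $\underline u$ and $\overline u$. Lemmas A.1 and A.2, applied to the unweighted network, complete the proof. ∎

## V. Consequences and Examples

A *synchronization bound* is a function $\hat k$ on connected weighted graphs that satisfies $\hat k\ge k^s$.

**Corollary V.1.** Take the compartment, $c$ and $\rho$ as in Theorem IV.1, and let $0<\rho'<\rho$. Let $\hat k$ be a synchronization bound, and assume one of the following.

(a) $\hat k$ is computable in polynomial time, and $\mathrm P\ne\mathrm{NP}$.

(b) $\hat k$ is nonincreasing in each weight, and $\hat k(tA)=\hat k(A)/t$ for $t>0$.

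Then there are arbitrarily large weighted graphs with $\hat k\ge\rho'k^\lambda$ and $k^s\le N^{-c}k^\lambda$.

*Proof.* Use the weights (6). In case (a), suppose that the conclusion fails. Then $\hat k<\rho'k^\lambda$ on all large negative instances, while $\hat k\ge\rho k^\lambda$ on positive ones. By (7), comparing $\hat k$ with a fixed rational number in $(\rho'\Lambda,\rho\Lambda)$ decides INDEPENDENT SET.

In case (b), take a positive and a negative instance with the same $n$, and let $A^+$ and $A^-$ be their weights. By (6), $A^-\le(1+o(1))A^+$ entrywise. Hence $\hat k(A^-)\ge(1-o(1))\hat k(A^+)\ge(\rho-o(1))\Lambda$, and (7) finishes the proof. ∎

For example, take the parameters simulated in [5], namely $V_1=V_2=\gamma_1=\gamma_2=1$ and $\theta=0.45$. For each fixed $\delta\in(0,0.55)$ other than $0.1$, it is NP-hard to distinguish $k^s\ge0.99k^\lambda$ from $k^s\le N^{-1.99}k^\lambda$ on weighted graphs. The value $\delta=0.1$ is balanced, and there the statement holds with $N^{-0.49}$.

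Case (S) contains the loops with three equilibria that are built from Hill functions with exponents at least one, with $g_2$ possibly linear. A Hill function is a Möbius map composed with a power, and three equilibria require some exponent to exceed one. Hence $f(s)+\gamma_1s$ has negative Schwarzian derivative for $s>0$. Equivalently, $(f'+\gamma_1)^{-1/2}$ is strictly convex, which with the three zeros gives (S).

The Hill example of [5] has $f(s)=9s^3/(1.5^3+s^3)-s$. Here $s_*<1$ and $f(s)\ge-s$, while $f\ge1$ on $[3,7]$, so the compartment is unbalanced. Its threshold $k^s$ on weighted graphs is therefore NP-hard to approximate within $N^{2-\varepsilon}$.

## VI. Conclusion

For a fixed unbalanced compartment satisfying Assumption 1, the algebraic connectivity bound approximates the threshold of almost global synchronization on weighted graphs within $O(N^2)$. No polynomial-time method improves the exponent unless $\mathrm P=\mathrm{NP}$. In the piecewise affine case, the hardness persists at gains arbitrarily close to $k^\lambda$.

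We do not claim that the exponents for balanced compartments or unweighted graphs are optimal, and we have not determined the best $\rho$ for smooth compartments. Our graphs have large degrees, so the question remains open for bounded-degree and planar networks.

## Appendix

### A. Almost global convergence

The next lemma adapts Hirsch's argument along ordered lines [15]. A separate proof is needed because (1) need not be smooth or strongly monotone, and its equilibria need not be isolated.

**Lemma A.1.** Under Assumption 1, suppose that every cluster is strictly unstable. Then every cluster is Lyapunov unstable, and almost every solution converges to one of the equilibria $s_\pm\mathbf 1$.

*Proof.* If the $g_i$ decrease, reverse the sign of $X_2$. The system is then cooperative. Let $\mathcal R$ be the set of equilibria other than $s_\pm\mathbf 1$. It is compact by (3). All its members are strictly unstable, including $s_*\mathbf 1$.

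For two ordered solutions, let $z=(z_1,z_2)\ge0$ be their difference and put $\sigma=\mathbf 1^Tz_1$. Then $\dot\sigma\ge-\gamma_1\sigma$.

Fix $e\in\mathcal R$. Let $\Delta_1,\Delta_2$ be the diagonal matrices of the smaller absolute one-sided slopes of $V_2g_1$ and $V_1g_2$ at $e$, multiplied by a factor slightly below $1$. While both solutions are near $e$,
$$\dot z\ge Jz,\qquad J=\begin{pmatrix}-\gamma_1I-kL&\Delta_2\\ \Delta_1&-\gamma_2I\end{pmatrix}.$$
By strict instability, the symmetric matrix $\Delta_1\Delta_2/(\gamma_2+\lambda)-(\gamma_1+\lambda)I-kL$ has a positive top eigenvalue at $\lambda=0$. This eigenvalue vanishes at some $\lambda>0$, with a positive eigenvector $\xi_1$ by the Perron–Frobenius theorem. Then $\xi=(\xi_1,\Delta_1\xi_1/(\gamma_2+\lambda))$ satisfies $J\xi=\lambda\xi$.

The entries of $e^{-kLt}$ have a positive lower bound for $t\in[\frac12,1]$. Hence $e^Jz\ge\varepsilon\sigma\xi$ for some $\varepsilon>0$ and all $z\ge0$. It follows that there are a time $t_e\ge1$ and a neighbourhood $\mathcal U_e$ of $e$ such that ordered solutions starting in $\mathcal U_e$ satisfy $\sigma(t_e)\ge2\sigma(0)$. Taking one solution equal to $e$ shows that $e$ is unstable.

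Cover $\mathcal R$ by finitely many $\mathcal U_e$, and let $t_*$ be the largest corresponding $t_e$. Call a solution *exceptional* if it converges to neither of $s_\pm\mathbf 1$. Its $\omega$-limit set is connected and consists of equilibria, so it lies in $\mathcal R$.

Take two ordered exceptional solutions with $\sigma(0)>0$. As both approach the set of equilibria, $\|z_2\|\le C\sigma+o(1)$ as $t\to\infty$. By the Lebesgue number lemma, there is $\sigma_0>0$, independent of the pair, with the following property. At all late times, $\sigma\le\sigma_0$ puts both solutions in a common $\mathcal U_e$, so that $\sigma$ doubles within time $t_*$. Thus $\sigma$ exceeds $\sigma_0$ at arbitrarily late times, and each later excursion below $\sigma_0$ lasts at most $t_*$. Therefore
$$\liminf_{t\to\infty}\sigma(t)\ge\sigma_0e^{-\gamma_1t_*}.$$
Since $\mathbf 1^TX_1$ is bounded, each line with direction $(\mathbf 1,0)$ contains only finitely many exceptional initial points. The exceptional set is Borel, so it is null by Fubini's theorem. ∎

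### B. Trapping regions

**Lemma A.2.** Under Assumption 1, let $0\le\underline u_i<\overline u_i\le\bar x_1$ for all $i$, with $\overline u_i<\underline u_j$ for some $i,j$. Suppose that
$$f(\underline u_i)>k(L\underline u)_i\ \text{ if }\underline u_i>0,\qquad f(\overline u_i)<k(L\overline u)_i\ \text{ if }\overline u_i<\bar x_1 .$$
Then, at $k$ and at all nearby gains, a nonempty open set of initial conditions fails to synchronize. In case (P), all but finitely many of these gains admit a cluster that is asymptotically stable in $\mathcal B^N$.

*Proof.* The hypotheses persist under small changes of $k$. Let $\mathcal K\subset\mathcal B^N$ be the box in which $x_{1,i}\in[\underline u_i,\overline u_i]$ and $x_{2,i}$ is within $\varepsilon$ of the interval $(V_2/\gamma_2)g_1([\underline u_i,\overline u_i])$. For small $\varepsilon>0$, the vector field points strictly inward on every face of $\mathcal K$ that is not contained in a face of $\mathcal B^N$. So $\mathcal K$ is forward invariant. It has nonempty interior, and no solution in it synchronizes.

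In case (P), $\det(kL-\operatorname{diag}f'(u))$ is one of finitely many polynomials in $k$, none of which vanishes at $k=0$. Apart from finitely many gains, (2) therefore has finitely many solutions. Define
$$\mathcal V=\tfrac12X_1^T(\gamma_1I+kL)X_1-V_1X_1^TX_2+V_1\sum_i\Big(\theta x_{2,i}+\frac{\delta\gamma_2}{2V_2}x_{2,i}^2\Big).$$
With $s_i=\theta+\delta\gamma_2x_{2,i}/V_2$, we have $\dot x_{2,i}=V_2(g_1(x_{1,i})-g_1(s_i))$ and
$$\dot{\mathcal V}=-\|\dot X_1\|^2-V_1V_2\sum_i(x_{1,i}-s_i)\big(g_1(x_{1,i})-g_1(s_i)\big).$$
This is negative except at equilibria. A minimizer of $\mathcal V$ on $\mathcal K$ is thus an equilibrium, and so it lies in the interior of $\mathcal K$ relative to $\mathcal B^N$. Since the equilibria are finite in number, it is a strict local minimizer and is asymptotically stable. ∎

### C. Admissible pairs

**Lemma A.3.** Under Assumption 1 an admissible pair exists. In case (P), $\kappa$ can be taken arbitrarily close to $\Lambda$.

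*Proof.* In case (P), put $s_0=\theta+\delta/2$ and take $a=s_0-h$, $b=s_0+h$, with $h$ slightly above $\delta/2$. Then
$$\kappa=\gamma_1\Big(\frac V{2h}-1\Big),\qquad q=\frac{s_0-h}{V-2h},\qquad G'(a)=G'(b)=-(\gamma_1+\kappa).$$
The function $G$ is odd about $s_0$ and negative on $(a,s_0)$, and $\vartheta=\kappa/(\gamma_1+\kappa)<1$. As $h\downarrow\delta/2$, we have $\kappa\to\Lambda$. The function $q(h)$ is either identically $1/2$ or strictly monotone, so $q$ can be made rational.

In case (S), reflect the variable if necessary so that $\int_{s_-}^{s_+}f\ge0$. For $a<b$, let $G$ be $f$ minus its chord over $[a,b]$, and put $E(a,b)=\int_a^bG$.

If $E(a,b)=0$, then $G$ has a zero in $(a,b)$. By Rolle's theorem and (S), $G$ is first negative and then positive on $(a,b)$, and $G'(a),G'(b)<0$. This gives the first two items of Definition IV.1. Moreover,
$$\partial_aE=-\tfrac12(b-a)G'(a)>0,\qquad \partial_bE=-\tfrac12(b-a)G'(b)>0 .$$

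Since $E(s_-,s_*)<0\le E(s_-,s_+)$, there is $b_0\in(s_*,s_+]$ with $E(s_-,b_0)=0$. The implicit function theorem gives a strictly decreasing function $b(a)$ with $E(a,b(a))=0$ and $b(s_-)=b_0$. For $a$ slightly above $s_-$, it satisfies $f(a)<0<f(b)$. Let $a\downarrow s_-$.

If $b_0<s_+$, then $q\to0$ and $\kappa\to\kappa_0>0$, so $\vartheta\to\kappa_0/(\kappa_0-f'(s_-))<1$.

If $b_0=s_+$, then $f'(a),f'(b)<0$, which gives $\vartheta<1$. Also $b'(s_-)=-f'(s_-)/f'(s_+)$, so $q\to1/2$.

In both cases the continuous function $q(a)$ has a rational limit. It therefore takes rational values at points $a>s_-$ arbitrarily close to $s_-$. ∎
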